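\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks[1]

\newcommand{\dd}{{\mathrm d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Rigidity of Conditional Normalized Maximum Likelihood:\\ Two Characterizations of the Normal Location Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kojima and Komaki related the Bayes projection of the conditional normalized maximum likelihood distribution CNML3 to prediction with latent information priors. The relation is exact under two conditions, one of which is that the minimax conditional regret does not depend on the observations. We prove converses in every dimension, for regular exponential families whose score statistic stays away from zero at infinity. If no supporting hyperplane of the sufficient statistic carries mass, the regret is finite and independent of the observations, for all sample sizes, only in the normal model with known covariance. On an arbitrary sample space, exact agreement of the two predictive densities, for all compact parameter sets and all sample sizes, characterizes the same model. This second result assumes that maximum likelihood estimators exist with integrable log-likelihood ratio and that the normalizing constant is locally bounded. The main step continues an identity in the number of future variables from the integers to all positive real numbers.
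\end{abstract}

\section{Introduction}
Let $\{p(z|\theta)\mid\theta\in\Theta\subset\R^d\}$ be a family of densities with respect to a $\sigma$-finite measure $\mu$ on a space $X$. From independent observations $x^N\in X^N$ we wish to predict further independent variables $y^M\in X^M$. A predictive density $q(y^M|x^N)$ has Kullback--Leibler (KL) risk
\[
R^{N,M}(\theta,q):=\E_\theta\log\frac{p(y^M|\theta)}{q(y^M|x^N)}.
\]
For a prior $\pi$, let $p_\pi$ be the Bayesian predictive density. Its Bayes risk $I^{N,M}(\pi)$ is the conditional mutual information between $\theta$ and $y^M$ given $x^N$. A maximizer of $I^{N,M}$ among the priors on a compact set $K\subset\Theta$ is a latent information prior (LIP). These are the least favorable priors for the KL risk \citep{Komaki2011}.

A second minimax approach works with individual sequences. The distribution CNML3 of \cite{Grunwald2007} is
\[
q_{\mathrm{CNML3}}(y^M|x^N):=\frac{p(y^M|\hat\theta(x^N,y^M))}{Z_{N,M}(x^N)},\qquad
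Z_{N,M}(x^N):=\int_{X^M}p(y^M|\hat\theta(x^N,y^M))\,\dd\mu(y^M),
\]
where $\hat\theta$ is the maximum likelihood estimator (MLE). The number $\log Z_{N,M}(x^N)$ is the minimax conditional regret. The case $M=1$ is also known as predictive NML \citep{FogelFeder2019} and as the sample minmax predictor \citep{MourtadaGaiffas2022}.

\cite{KojimaKomaki2014} connected the two approaches through the Bayes projection of CNML3. This is the Bayesian predictive density whose prior on $K$ minimizes the average divergence $\mathcal D^{N,M}(\pi)$ from $p_\pi$ to $q_{\mathrm{CNML3}}$. One has
\begin{equation}\label{pyth}
\mathcal D^{N,M}(\pi)+I^{N,M}(\pi)=\int R^{N,M}(\theta,q_{\mathrm{CNML3}})\,\dd\pi(\theta).
\end{equation}
Under regularity conditions, they showed that the right-hand side becomes independent of $\pi$ as $M\to\infty$. It is exactly independent of $\pi$ under their conditions B1 and B2. Condition B1 says that an expected log-likelihood ratio is free of $\theta$, and B2 says that $Z_{N,M}(x^N)$ is free of $x^N$. They expected B2 to hold for many regular models, in particular for models with a group structure, and left its study as an open problem.

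We show that both properties are very restrictive. Our two results concern regular exponential families of any dimension that satisfy a weak growth condition on the variance function (C1 below).

First, suppose that no supporting hyperplane of the sufficient statistic carries mass, as is the case for the usual continuous families. Then B2 holds with finite normalizing constants if and only if the statistic is normal with known covariance (Theorem~\ref{thm1}).

Second, let the sample space be arbitrary, and assume two existence conditions on the MLE and on $Z_{N,M}$ (C3 and C4). Then the Bayes projection agrees exactly with the predictive density based on the LIP, for all $K$, all $M$ and all large $N$, if and only if the statistic is again normal with known covariance (Theorem~\ref{thm2}).

The exponential and Weibull models, which appear as examples in \cite{KojimaKomaki2014}, do not contradict these results. Their normalizing constants are infinite (Example~\ref{ex:scale}).

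The closest earlier result is that of \cite{BartlettEtAl2013}. They determined the one-parameter exponential families in which a different conditional NML distribution, CNML2, is the Bayesian predictive density based on the Jeffreys prior. In the same spirit, \cite{Daniels1980} and \cite{BlaesildJensen1985} classified the univariate families with exact saddlepoint approximations. Like these authors, we start by comparing terms in an asymptotic expansion. For $d=1$ this gives an ordinary differential equation that can be solved. In our problem the first equation is the constant scalar curvature equation of \cite{Abreu1998}. It has been studied for one-parameter families by \cite{Molitor2019} and \cite{TojoYoshino2026}. For $d\ge2$ it has an infinite-dimensional set of local solutions, so a global argument is needed.

We use all terms of the expansion. Together with a bound on the skewness, they imply that a flat prior on the mean gives the sample mean an exactly flat marginal distribution. Uniform bounds on the regret let us continue this identity to all real sample sizes $M>0$, which makes the family infinitely divisible. A maximum principle and a moment inequality then force the skewness to vanish.

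Section~\ref{sec:prelim} collects facts about exponential families. Section~\ref{sec:main} contains the theorems and examples, and Section~\ref{sec:concl} states what remains open. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{CNML3 in Exponential Families}
Throughout,
\[
p(z|\theta)=\exp\{\theta\cdot T(z)-\psi(\theta)\}
\]
is a minimal regular exponential family. Thus $\Theta=\{\psi<\infty\}$ is open, and $T$ is not concentrated on a hyperplane. After discarding a null set, $T$ takes its values in the support of its distribution. We call the family a \emph{normal location model} if $T$ is normal with a covariance matrix that does not depend on $\theta$.

We use the following standard facts \citep{BarndorffNielsen1978}. Let $\Omega$ be the interior of the convex hull of the support of $T$. The mean $m=\nabla\psi(\theta)$ is a real-analytic diffeomorphism of $\Theta$ onto $\Omega$, and we use $m$ and $\theta$ interchangeably as parameters. Put $V(m):=\nabla^2\psi(\theta)$, and let $\varphi$ be the Legendre transform of $\psi$, so that $\nabla^2\varphi=V^{-1}$. Define
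\[
D(y,m):=\varphi(y)+\psi(\theta)-\theta\cdot y,\qquad |h|_m:=\{h^\top V(m)^{-1}h\}^{1/2}.
\]
For $y\in\Omega$, the function $D(y,m)$ is strictly convex in $\theta$. Its sublevel sets are compact in $\Theta$, locally uniformly in $y$.

Let $\bar x_n$ be the mean of $T$ over $n$ observations, and let $\nu_n$ be the image of the product measure under $\bar x_n$. The density of $\bar x_n$ with respect to $\nu_n$ is $f_n(y|m):=\exp[n\{\theta\cdot y-\psi(\theta)\}]$. If $\bar x_N=x\in\Omega$, then $Z_{N,M}(x^N)$ equals
\begin{equation}\label{defZ}
Z_{N,M}(x):=\int f_M\big(y\,|\,x+t(y-x)\big)\,\dd\nu_M(y),\qquad t:=\frac{M}{N+M}.
\end{equation}
We use \eqref{defZ} as a definition for every $x\in\Omega$. With $m_\sigma=x+\sigma(y-x)$,
\begin{equation}\label{mono}
\frac{\dd}{\dd\sigma}\log f_M(y|m_\sigma)=M\,\frac{1-\sigma}{\sigma^2}\,|m_\sigma-x|_{m_\sigma}^2\ge0\qquad(0<\sigma<1).
\end{equation}
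Hence $Z_{N,M}\geq1$, and $Z_{N,M}$ is nonincreasing in $N$.

Given $\theta$ and $\delta>0$, there are $c>0$ and $\theta_1,\dots,\theta_{2d}\in\Theta$ such that
\begin{equation}\label{chernoff}
\E_\theta\big[F;\,|\bar x_n-m|>\delta\big]\le e^{-cn}\sum_l\E_{\theta_l}F
\end{equation}
for all $n$ and all nonnegative functions $F$ of $n$ observations. To see this, take the points $\theta\pm ae_i$ with $a$ small, where $e_i$ are the coordinate vectors. On the event in question, one of the likelihood ratios is at least $\exp[n\{a\delta/\sqrt d-O(a^2)\}]$.

Finally, for a multi-index $\alpha$ put
\[
\gamma^M_\alpha(m):=\E_m(\bar x_M-m)^\alpha,\qquad
u_n^M(m):=\sum_{|\alpha|=n}\frac{1}{\alpha!}\,\partial_m^\alpha\gamma^M_\alpha(m).
\]
By the moment--cumulant formula, $M^nu_n^M$ is a polynomial in $M$ of degree at most $n/2$. We have $u_0^M=1$, $u_1^M=0$ and $u_2^M=s/(2M)$, where
\begin{equation}\label{defs}
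s:=\sum_{i,j}\frac{\partial^2V_{ij}}{\partial m_i\partial m_j}=\tr\big(V^{-1}\nabla_\theta^2\log\det V\big).
\end{equation}
The second equality holds because $\sum_j\partial V_{ij}/\partial m_j=\partial\log\det V/\partial\theta_i$.

\subsection{Skewness}
To \emph{standardize at} $\theta$ means to transform $T$ affinely so that $V$ is the identity matrix at $\theta$. In such coordinates let $\xi=T-m$, and let $\kappa_3=(\kappa_{ijk})$ and $\kappa_4=(\kappa_{ijkl})$ be its cumulant tensors. Put
\[
|\kappa_3|^2:=\sum_{i,j,k}\kappa_{ijk}^2,\qquad \tau_i:=\sum_j\kappa_{ijj},\qquad \lambda(\theta):=\max_{|e|=1}\kappa_3(e,e,e)\le|\kappa_3|.
\]
Differentiating $\log\det V$ twice in \eqref{defs} gives
\begin{equation}\label{smom}
s=\sum_{i,j}\kappa_{iijj}-|\kappa_3|^2=\E|\xi|^4-d(d+2)-|\kappa_3|^2 .
\end{equation}
So $s$ is the excess kurtosis minus the skewness, both in the sense of \cite{Mardia1970}. Let $\eta_{ij}:=\xi_i\xi_j-\delta_{ij}-\sum_k\kappa_{ijk}\xi_k$ be the residual of $\xi_i\xi_j$ after linear regression on $\xi$. By \eqref{smom},
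\[
\sum_{i,j}\E\eta_{ij}^2=s+d(d+1)=:L .
\]
For a unit vector $e$ we have $\E(e^\top\eta e)^2\le L$ and $\E(\tr\eta)^2\le dL$. Written out, these are
\begin{equation}\label{momineq}
\kappa_4(e,e,e,e)+2-|\kappa_3(e,e,\cdot)|^2\le L,\qquad \E|\xi|^4-d^2-|\tau|^2\le dL .
\end{equation}

The family has \emph{bounded skewness} if $\lambda\le\Lambda$ on $\Theta$ for some $\Lambda\ge1$. This says that a multiple of $\psi$ is self-concordant, as in \cite{BubeckEldan2015}. Since $\psi\to\infty$ at $\partial\Theta$, Theorems 2.1.1 and 2.4.1 of \cite{NesterovNemirovskii1994} then give the following.

\begin{description}
\item[(S)] If $u^\top V(m)u\le\Lambda^{-2}$, then $\theta+u\in\Theta$ and $\frac14\nabla^2\psi(\theta)\le\nabla^2\psi(\theta+u)\le4\nabla^2\psi(\theta)$. If $|h|_m\le1/\Lambda$, then $m+h\in\Omega$, and the norms $|\cdot|_m$ and $|\cdot|_{m+h}$ differ by at most a factor of $2$. Moreover, $|\nabla^3\varphi(m)(h,h,h)|\le\Lambda|h|_m^3$ for all $h$, and $\varphi\to\infty$ at $\partial\Omega$.
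\end{description}

We note some consequences of bounded skewness. The Fisher metric is complete, and $D(\cdot,m)$ has compact sublevel sets in $\Omega$. In standardized coordinates $\E e^{u\cdot\xi}\le e^{2|u|^2}$ for $|u|\le1/\Lambda$, so the standardized moments and cumulants of each order are bounded on $\Theta$. Also
\begin{equation}\label{Dlocal}
D(y,y')\le2|y-y'|_m^2\quad\text{if } |y-m|_m\le1/\Lambda\text{ and }|y'-m|_m\le1/\Lambda.
\end{equation}

Next consider a ray $m_\sigma=x+\sigma e$ in $\Omega$ with $|e|_x=1$, and put $w(\sigma):=|m_\sigma-x|^2_{m_\sigma}$. By (S), the function $1/|e|_{m_\sigma}$ has Lipschitz constant $\Lambda/2$. Therefore
\begin{equation}\label{ray}
D(x,m_\sigma)=\int_0^\sigma w(\sigma')\frac{\dd\sigma'}{\sigma'},\qquad w(\sigma)\ge w_0:=(1+\Lambda/2)^{-2}\quad(\sigma\ge1).
\end{equation}
For $\varepsilon>0$ we consider the following growth property.
\begin{description}
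\item[G($\varepsilon$).] There is a constant $C$ such that $|m-x|_x\le Ce^{\varepsilon D(x,m)}$ for all $x,m\in\Omega$.
\end{description}
By \eqref{ray}, bounded skewness implies G($1/w_0$).

\section{Main Results}\label{sec:main}
We first list the conditions. The last one is condition B2 of \cite{KojimaKomaki2014}. We make finiteness explicit, since CNML3 is undefined without it, and we impose the condition only for large $N$ and for samples with an interior MLE.

\begin{description}
\item[C1.] For every compact set $A\subset\Omega$ there are $c,C>0$ such that $|m-x|_m\ge c$ whenever $x\in A$, $m\in\Omega$ and $|m|\ge C$.
\item[C2.] Every supporting hyperplane of $\Omega$ contains $T$ with probability zero.
\item[C3.] For all large $n$, an MLE exists almost surely in the model or in its closure, and the expected log-likelihood ratio $b_n(\theta):=n\E_\theta D(\bar x_n,m)$ is finite for all $\theta$. The MLE is chosen as a symmetric function of the sample.
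\item[C4.] For every $M$ there is an $N$ such that $Z_{N,M}$ is locally bounded on $\Omega$.
\item[B2.] For all large $N$ and all $M\ge1$, the number $Z_{N,M}(x^N)$ is finite and is the same for all $x^N$ with $\bar x_N\in\Omega$.
\end{description}

\begin{remark}\label{rem:C1}
The quantity $N|m-\bar x_N|_m^2$ is the score statistic. So C1 says that score confidence regions are bounded in large samples. It holds if $T$ is bounded, and more generally if $V(m)=O(1+|m|^2)$. By (S), it also holds if the skewness is bounded. Condition C3 is contained in the assumptions of the asymptotic theorem of \cite{KojimaKomaki2014}.
\end{remark}

The first lemma turns the conditional regret into differential equations.

\begin{lemma}\label{lem:exp}
Assume C1. Fix $M$, and let $A\subset\Omega$ be a compact set on which $Z_{N_1,M}$ is bounded for some $N_1$. Then, as $N\to\infty$, the asymptotic expansion
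\[
Z_{N,M}(x)\sim\Big(1+\frac MN\Big)^d\sum_{n\ge0}\Big(\frac MN\Big)^nu_n^M(x)
\]
holds to all orders, uniformly in $x\in A$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:exp}.
\end{proof}

The next three lemmas give bounded skewness in the two settings that we consider.

\begin{lemma}\label{lem:skew}
If $s$ is constant and the Fisher metric is complete, then $\lambda^2\le4\{s+d(d+1)\}$ on $\Theta$.
\end{lemma}
\begin{proof}
Suppose that $\lambda(\theta_0)^2>4L$. The set $A=\{\lambda\ge\lambda(\theta_0)\}$ is complete for the Fisher distance, and $1/\lambda$ is positive and continuous on it. By the variational principle of \cite{Ekeland1974}, there is a point $\theta\in A$ with
\begin{equation}\label{ekeland}
1/\lambda(\theta')\ge1/\lambda(\theta)-\tfrac18\,\mathrm{dist}(\theta,\theta')\qquad(\theta'\in A).
\end{equation}
Standardize at $\theta$, and let $e$ attain $\lambda=\lambda(\theta)$. Then $\kappa_3(e,e,\cdot)=\lambda e$. Let $k(h)$ be the skewness of $e\cdot T$ under the parameter $\theta-he$. We have $k(0)=\lambda$ and, by \eqref{momineq},
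\[
k'(0)=\tfrac32\lambda^2-\kappa_4(e,e,e,e)\ge\tfrac12\lambda^2-L>\tfrac14\lambda^2 .
\]
For small $h>0$ it follows that $\theta-he\in A$ and $1/\lambda(\theta-he)\le1/k(h)\le1/\lambda-h/4$. The distance from $\theta$ to $\theta-he$ is at most $h+o(h)$, which contradicts \eqref{ekeland}.
\end{proof}

\begin{lemma}\label{lem:complete}
Under C2, the Fisher metric is complete.
\end{lemma}
\begin{proof}
Let $(\theta_n)$ be a Cauchy sequence. It is also Cauchy for the Hellinger distance. Along a subsequence, $p(\cdot|\theta_n)$ therefore converges almost everywhere to a probability density $q$.

Suppose that $|\theta_n|\to\infty$ and $\theta_n/|\theta_n|\to a$ along a further subsequence. Divide $\log p(z|\theta_n)$ by $|\theta_n|$ and pass to the limit. We find that $\psi(\theta_n)/|\theta_n|$ has a finite limit $h$, that $a\cdot T=h$ almost everywhere on $\{q>0\}$, and that $a\cdot T\le h$ almost everywhere. This contradicts C2.

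So the subsequence is bounded. Then $\psi(\theta_n)$ is bounded as well, and by Fatou's lemma every limit point lies in $\Theta$.
\end{proof}

\begin{lemma}\label{lem:bartlett}
Under C3, there is an asymptotic expansion $b_n(\theta)\sim d/2+\sum_{j\ge1}\beta_j(\theta)n^{-j}$. If $s$ and $\beta_1$ are constant, then the skewness is bounded.
\end{lemma}
\begin{proof}
See Appendix \ref{app:bartlett}.
\end{proof}

From now on $M$ may be a real number. Put $g(y):=\{\det V(y)\}^{1/2}$ and
\[
J_M(y):=\int_\Omega e^{-MD(y,m)}\dd m,\qquad
q_M(y|m):=\frac{e^{-MD(y,m)}}{J_M(y)},\qquad
H_M(m):=\int_\Omega q_M(y|m)\,\dd y .
\]
As a function of $m$, $q_M(y|m)$ is the posterior density under a flat prior on the mean.

\begin{lemma}\label{lem:vol}
Assume bounded skewness and {\rm G($\varepsilon$)}, and let $M_1>2d\varepsilon$. There are $c,C>0$ such that, for all $M\ge M_1$ and all $y,m\in\Omega$,
\[
cM^{-d/2}g(y)\le J_M(y)\le Cg(y),\qquad \int_\Omega e^{-MD(y',m)}\frac{\dd y'}{g(y')}\le C .
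\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:vol}.
\end{proof}

The following lemma is the main step. It converts the formal identities into an exact one.

\begin{lemma}\label{lem:key}
Assume bounded skewness and {\rm G($\varepsilon$)}, and suppose that $u_n^M$ is constant on $\Omega$ for all positive integers $n$ and $M$. Then $H_M(m)=H_M$ is finite and independent of $m$ for every real $M>2d\varepsilon$. Equivalently,
\begin{equation}\label{laplace}
e^{M\psi(\theta)}=\frac1{H_M}\int_\Omega e^{M\theta\cdot y}\,\frac{e^{-M\varphi(y)}}{J_M(y)}\,\dd y\qquad(\theta\in\Theta).
\end{equation}
In particular, for integers $M>2d\varepsilon$, the mean $\bar x_M$ has the Lebesgue density $q_M(\cdot|m)/H_M$ on $\Omega$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:key}.
\end{proof}

Bounds on the regret allow us to take $\varepsilon$ arbitrarily small.

\begin{lemma}\label{lem:growth}
Assume bounded skewness. Suppose that, for all large $N$, we have $\bar x_N\in\Omega$ almost surely and
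\begin{equation}\label{unif}
\sup_{\theta\in\Theta}\E_\theta\log Z_{N,M}(\bar x_N)<\infty\qquad(M=1,2,\dots).
\end{equation}
Then {\rm G($\varepsilon$)} holds for every $\varepsilon>0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:growth}.
\end{proof}

\begin{lemma}\label{lem:normal}
Suppose that the skewness is bounded, that all $u_n^M$ are constant, and that {\rm G($\varepsilon$)} holds for every $\varepsilon>0$. Then the family is a normal location model.
\end{lemma}
\begin{proof}
We first show that the constant $s$ is not positive. Fix $y\in\Omega$, standardize at $y$, and write $f(\theta)=D(y,m)$. Take $\theta\in\Theta$ and a unit vector $a$, and put $v=\{a^\top V(m)a\}^{1/2}$. Let $\theta'=\theta\pm a/(\Lambda v)$, with the sign chosen so that $\nabla f(\theta)\cdot(\theta'-\theta)\le0$, and let $m'$ be its mean. By (S),
\[
f(\theta')\le f(\theta)+2,\qquad |a\cdot(m'-m)|\ge v/(4\Lambda).
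\]
By G($\varepsilon$), both $|m-y|$ and $|m'-y|$ are at most a constant times $e^{\varepsilon f(\theta)}$. The same bound then holds for $v$, and so
\[
\log\det V\le 2d\varepsilon f+C\quad\text{on }\Theta .
\]
Since $f$ has compact sublevel sets, $\log\det V-3d\varepsilon f$ attains its maximum in $\Theta$. At that point its Hessian is negative semidefinite. Using $\nabla^2f=V$ and \eqref{defs}, we get $s\le3d^2\varepsilon$. As $\varepsilon$ is arbitrary, $s\le0$.

By \eqref{laplace}, $M\psi$ is the cumulant function of a positive measure for every real $M>0$. Its Hessian metric on $\Theta$ is complete, so the proof of Lemma~\ref{lem:skew} applies to it. Replacing $\psi$ by $M\psi$ replaces $s$ by $s/M$ and $\lambda^2$ by $\lambda^2/M$. Hence
\[
\lambda^2\le4\{s+Md(d+1)\}\le4Md(d+1)\qquad\text{for all }M>0 .
\]
Thus $\lambda=0$ on $\Theta$. So $\psi$ is a quadratic polynomial, and $T$ is normal with constant covariance.
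\end{proof}

We can now prove the first result.

\begin{theorem}\label{thm1}
Consider a regular exponential family of any dimension that satisfies C1 and C2. Then B2 holds if and only if the family is a normal location model. In that case $Z_{N,M}=(1+M/N)^d$.
\end{theorem}
\begin{proof}
In the normal location model, \eqref{defZ} is the integral over $y$ of a centered normal density evaluated at $(1-t)(y-x)$. It equals $(1-t)^{-d}$.

Conversely, assume B2. The attainable sample means are dense in $\Omega$. If $x$ and $x'$ are two of them, then by repeating the samples both are attained for all multiples $N$ of some integer. Along these $N$ we eventually have $Z_{N,M}(x)=Z_{N,M}(x')<\infty$. Lemma~\ref{lem:exp} with $A=\{x,x'\}$ gives $u_n^M(x)=u_n^M(x')$. By continuity all $u_n^M$ are constant, and in particular $s$ is constant.

By Lemmas~\ref{lem:skew} and \ref{lem:complete}, the skewness is bounded. Lemma~\ref{lem:key} with $\varepsilon=1/w_0$ shows that $\bar x_N\in\Omega$ almost surely for large $N$. So B2 implies \eqref{unif}, and Lemmas~\ref{lem:growth} and \ref{lem:normal} complete the proof.
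\end{proof}

We turn to the relation with LIPs. We say that there is \emph{exact agreement} for $(K,N,M)$ if $\mathcal D^{N,M}$ has a finite infimum over the priors on $K$, and its minimizers generate the same Bayesian predictive densities as the LIPs on $K$. The next theorem assumes neither C2 nor B2.

\begin{theorem}\label{thm2}
Consider a regular exponential family of any dimension that satisfies C1, C3 and C4. The following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] For all large $N$, there is exact agreement for all $M\ge1$ and all compact $K\subset\Theta$.
\item[\rm(ii)] For all large $N$ and all $M\ge1$, the KL risk of CNML3 is finite and independent of $\theta$.
\item[\rm(iii)] The family is a normal location model.
\end{enumerate}
\end{theorem}
\begin{proof}
In the normal location model the risk is finite and translation invariant, so (iii) implies (ii). By \eqref{pyth}, (ii) implies (i). These two implications are essentially Theorem 2 of \cite{KojimaKomaki2014}.

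\medskip\noindent\emph{(i) implies (ii).} Take $K=\{\theta_0,\theta_1\}$, and let $\pi_a$ give mass $a$ to $\theta_1$. The function $a\mapsto I^{N,M}(\pi_a)$ is continuous on $[0,1]$, zero at the endpoints, and positive and differentiable in between. So it has an interior maximizer $a^*$. On a two-point set the predictive density determines the prior. Hence $\pi_{a^*}$ also minimizes $\mathcal D^{N,M}$, with a finite value. By \eqref{pyth} the risks at $\theta_0$ and $\theta_1$ are finite. Differentiating \eqref{pyth} at $a^*$ shows that they are equal.

\medskip\noindent\emph{(ii) implies (iii).} Put $n=N+M$. The log-likelihood ratio of the whole sample is a sum of $n$ exchangeable terms $\log\{p(z_i|\hat\theta)/p(z_i|\theta)\}$. Each term is at least minus the maximal log-likelihood ratio of the other $n-1$ observations. By C3 this lower bound and the sum are integrable. So each term is integrable with mean $b_n(\theta)/n$, and
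\begin{equation}\label{risk}
R^{N,M}(\theta,q_{\mathrm{CNML3}})=\E_\theta\log Z_{N,M}(x^N)-\frac{M}{N+M}\,b_{N+M}(\theta).
\end{equation}
Here $Z_{N,M}(x^N)\ge1$ even if $\bar x_N\notin\Omega$, because $p(y^M|\hat\theta(x^N,y^M))\ge p(y^M|\hat\theta(x^N))$.

Fix $M$ and $\theta$, and let $N\to\infty$. By (ii), \eqref{risk} and Lemma~\ref{lem:bartlett}, we have $\E_{\theta'}\log Z_{N,M}=\E_\theta\log Z_{N,M}+O(1)$ for each $\theta'$. Choose $\delta$ so that the closed $\delta$-ball around $m$ lies in $\Omega$. By C4, the event $|\bar x_N-m|\le\delta$ contributes $O(1)$ to $\E_\theta\log Z_{N,M}$. By \eqref{chernoff}, its complement contributes at most $2de^{-cN}\{\E_\theta\log Z_{N,M}+O(1)\}$. Thus the expectation is bounded, and the second contribution is exponentially small.

Taking logarithms in Lemma~\ref{lem:exp} gives
\[
\log Z_{N,M}(x)\sim d\log(1+M/N)+\sum_{k\ge2}N^{-k}\ell_k(M,x)
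\]
uniformly on the ball, where $\ell_k$ is a polynomial in $M$ of degree at most $k/2$. A Taylor expansion around $m$ now gives
\[
\E_\theta\log Z_{N,M}\sim d\log(1+M/N)+\sum_{k\ge2}N^{-k}\tilde\ell_k(M,m).
\]
The difference $\tilde\ell_k-\ell_k$ is a linear combination of derivatives of positive order of $\ell_2,\dots,\ell_{k-1}$, with coefficients free of $M$. So $\tilde\ell_k$ also has degree at most $k/2$ in $M$.

Expand $M\beta_j/(N+M)^{j+1}$ in powers of $1/N$. Since \eqref{risk} does not depend on $\theta$, the polynomial
\[
\tilde\ell_k(M,m)-\sum_{j=1}^{k-1}(-1)^{k-1-j}\binom{k-1}{j}\beta_j(\theta)M^{k-j}
\]
does not depend on $\theta$, for any $k$ and any integer $M\geq 1$. For $k=2j+1$, its coefficient of $M^{j+1}$ is a nonzero multiple of $\beta_j$. Hence every $\beta_j$ is constant. Then every $\tilde\ell_k$ is constant in $m$, and by induction so is every $\ell_k$. It follows that all $u_n^M$ are constant.

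By Lemma~\ref{lem:bartlett}, the skewness is bounded. Apply Lemmas~\ref{lem:vol} and \ref{lem:key} with $\varepsilon=1/w_0$. For large $n$ we have $\bar x_n\in\Omega$ almost surely, and
\[
b_n(\theta)=\frac n{H_n}\int_\Omega D(y,m)q_n(y|m)\,\dd y\le C_n\int_\Omega e^{-(n-1)D(y,m)}\frac{\dd y}{g(y)}
\]
is bounded in $\theta$. Now (ii) and \eqref{risk} give \eqref{unif}, and Lemmas~\ref{lem:growth} and \ref{lem:normal} give (iii).
\end{proof}

\begin{remark}
By the exchangeability argument above, condition B1 of \cite{KojimaKomaki2014}, imposed on all of $\Theta$, says that $b_n$ is constant. If B1 and B2 both hold, C4 is not needed. The $u_n^M$ are constant as in the proof of Theorem~\ref{thm1}, and Lemma~\ref{lem:bartlett} takes the place of C2. So, under C1 and C3, the normal location model is the only regular exponential family that satisfies B1 and B2.
\end{remark}

We illustrate the theorems with some standard models.

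\begin{example}[Continuous Families]
Condition C2 holds when $T$ is real-analytic on a connected manifold and $\mu$ has a density. By Remark~\ref{rem:C1}, C1 holds for the von Mises--Fisher and Bingham families, where $T$ is bounded. It also holds for the normal family with unknown mean and covariance and for centered Gaussian graphical models, where $V(m)=O(1+|m|^2)$. By Theorem~\ref{thm1}, none of these families satisfies B2.
\end{example}

\begin{example}[Families with a Group Structure]\label{ex:scale}
Suppose that a group of affine transformations of $T$ preserves the family and acts transitively on $\Omega$. Then $Z_{N,M}$ is constant on $\Omega$, possibly with value $+\infty$. The function $\lambda$ is constant too, so C1 holds. The proof of Theorem~\ref{thm1} applies, since it uses C2 only to bound the skewness. Recall that $Z_{N,M}$ is nonincreasing in $N$. We conclude that either the family is a normal location model, or for every $N$ there is an $M$ with $Z_{N,M}\equiv\infty$.

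For the exponential distribution the divergence can be seen directly. With $n=N+M$,
\[
Z_{N,M}(x)=\int_0^\infty\frac{v^{M-1}}{\Gamma(M)}\Big(\frac n{Nx+v}\Big)^M\exp\Big(-\frac{nv}{Nx+v}\Big)\dd v .
\]
The integrand is asymptotic to $n^Me^{-n}/\{\Gamma(M)v\}$ as $v\to\infty$. So $Z_{N,M}=\infty$ for all $N$ and $M$. The Weibull model with known shape reduces to this case by a power transformation. The change of variables in Examples 4 and 6 of \cite{KojimaKomaki2014} is therefore an identity between divergent integrals, and CNML3 does not exist for these two models.
\end{example}

\begin{example}[One-Parameter Families]
Condition C2 cannot be dropped from Theorem~\ref{thm1}. Let $d=1$, and assume C1 and B2. As in the proof of Theorem~\ref{thm1}, $s=V''$ is constant. So the family is an affine image of one of the six families of \cite{Morris1982}.

If $s>0$, we may suppose that $\Omega$ is unbounded above. As $m\to\infty$, the skewness stays bounded and $|m-x|_m^2\to2/s$. The estimate \eqref{bump} in the Appendix, applied at $m=x+2^j$ for all large $j$, then gives $Z_{N,M}(x)=\infty$ for large $M$.

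This leaves the normal, Poisson and binomial families, and all three satisfy B2. For the binomial family this is Lemma 4 of \cite{KojimaKomaki2014}. For the Poisson family it is the identity $\sum_{k\ge0}e^{-(b+tk)}(b+tk)^k/k!=1/(1-t)$ of \cite{Jensen1902}.
\end{example}

\section{Conclusion}\label{sec:concl}
We have shown that two exact properties of CNML3 single out the normal location model among regular exponential families of any dimension. Under C1 and C2, it is the only family whose minimax conditional regret is finite and independent of the observations. Under C1, C3 and C4, it is the only family in which the Bayes projection of CNML3 always agrees with the Bayesian predictive density based on the LIP. A transitive group of affine symmetries gives no further examples, because outside the normal location model it leads to infinite regret.

Two questions are left open. First, we have not classified the families that satisfy B2 when $d\ge2$ and C2 fails. Affine images of products of normal, Poisson and multinomial families satisfy B2, and we conjecture that there are no others. Second, C1 is used only to control the tail of the integral in Lemma~\ref{lem:exp}, and we do not know whether it can be omitted.

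\appendix
\section{Proofs of Lemmas}

\subsection{Proof of Lemma \ref{lem:exp}}\label{app:exp}
Choose $\delta>0$ so that the closed $\delta$-neighborhood $A_\delta$ of $A$ lies in $\Omega$. Let $t<t_1:=M/(N_1+M)$. We split the integral \eqref{defZ} according to the size of $t|y-x|$.

Suppose first that $t|y-x|>\delta$. For $t\le\sigma\le t_1$, the point $m_\sigma=x+\sigma(y-x)$ satisfies $|m_\sigma-x|>\delta$. It lies in $(1-t_1)A+t_1\overline\Omega$, which is a closed subset of $\R^d$ contained in $\Omega$. By compactness for bounded $m_\sigma$, and by C1 otherwise, $|m_\sigma-x|_{m_\sigma}$ is bounded away from zero. Integrating \eqref{mono} gives
\[
f_M(y|m_t)\le f_M(y|m_{t_1})\exp\{-c(1/t-1/t_1)\}
\]
with $c>0$. So this part of the integral is at most $Z_{N_1,M}(x)\exp\{-c(1/t-1/t_1)\}$, which is negligible to all orders.

On the set $t|y-x|\le\delta$, expand $f_M(y|x+t(y-x))$ in $t$ by Taylor's formula. Since $\Theta$ is open, there is $c'>0$ such that $e^{c'|y|}\sup_{m\in A_\delta}|\partial_m^\alpha f_M(y|m)|$ is $\nu_M$-integrable for every $\alpha$. Hence the remainder of order $k$ has integral $O(t^k)$, and each term can be integrated over all $y$ with an exponentially small error. We obtain
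\[
Z_{N,M}(x)\sim\sum_\alpha\frac{t^{|\alpha|}}{\alpha!}\,\partial_m^\alpha\E_m(\bar x_M-x)^\alpha\Big|_{m=x}
\]
uniformly on $A$.

Now $\E_m(\bar x_M-x)^\alpha=\sum_{\beta\le\alpha}\binom\alpha\beta\gamma_\beta^M(m)(m-x)^{\alpha-\beta}$. By the Leibniz rule, the series equals
\[
\sum_\beta\frac{\partial^\beta\gamma^M_\beta(x)}{\beta!}\sum_{\alpha\ge\beta}\binom\alpha\beta t^{|\alpha|}
=\sum_{n\ge0}\frac{t^n}{(1-t)^{n+d}}\,u_n^M(x)
\]
as a formal power series in $t$. Since $t/(1-t)=M/N$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:bartlett}}\label{app:bartlett}
The functions $D(\cdot,m)$ and $D(\cdot,m')$ differ by an affine function. So C3 implies that $\E_{\theta'}D(\bar x_n,m)$ is finite for large $n$ and every $\theta'$. By convexity it is nonincreasing in $n$. By \eqref{chernoff}, the event $|\bar x_n-m|>\delta$ therefore makes an exponentially small contribution to $b_n(\theta)$. A Taylor expansion of $D(\cdot,m)$ around $m$ gives the asymptotic series.

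Standardize at $\theta$. Differentiating $\nabla^2\varphi=V^{-1}$ gives
\[
\varphi_{ijk}=-\kappa_{ijk},\qquad
\varphi_{ijkl}=-\kappa_{ijkl}+\sum_p(\kappa_{ijp}\kappa_{klp}+\kappa_{ikp}\kappa_{jlp}+\kappa_{ilp}\kappa_{jkp}).
\]
With \eqref{smom}, we obtain the familiar Bartlett correction term
\[
\beta_1=\frac16\sum_{i,j,k}\varphi_{ijk}\kappa_{ijk}+\frac18\sum_{i,j}\varphi_{iijj}=\frac{3|\tau|^2-|\kappa_3|^2-3s}{24}.
\]
If $s$ is constant, then \eqref{smom} and the second inequality in \eqref{momineq} give $|\tau|^2\ge|\kappa_3|^2-C$ for a constant $C$. Hence $2|\kappa_3|^2\le24\beta_1+3s+3C$, which is bounded if $\beta_1$ is constant. \qed

\subsection{Proof of Lemma \ref{lem:vol}}\label{app:vol}
By G($\varepsilon$), the set $\{m\mid D(y,m)\le r\}$ lies in an ellipsoid of volume $Cg(y)e^{d\varepsilon r}$. This gives the upper bound for $J_M(y)$. For the lower bound, integrate over the ellipsoid $|m-y|_y\le\min(1/\Lambda,M^{-1/2})$ and use \eqref{Dlocal}.

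For the last bound, standardize at $m$. All constants below are independent of $m$. The bound on $\E e^{u\cdot\xi}$ gives
\begin{equation}\label{linear}
D(y,m)\ge|y-m|/\Lambda-2 .
\end{equation}
So $\{y\mid D(y,m)\le r\}$ has volume at most $C(1+r)^d$.

Let $|h|\le1/(4\Lambda)$, and let $\theta+u$ be the natural parameter of $m+h$. By (S), $|u|\le1/\Lambda$. By \eqref{Dlocal} and \eqref{linear},
\[
D(y,m+h)=D(y,m)-u\cdot(y-m)+D(m,m+h)\le2D(y,m)+3 .
\]
Now G($\varepsilon$) gives $|h|_y\le|m+h-y|_y+|m-y|_y\le Ce^{2\varepsilon D(y,m)}$. This holds for all $h$ in a fixed ball, so $1/g(y)\le Ce^{2d\varepsilon D(y,m)}$. Together with the volume bound, this proves the claim. \qed

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}
Fix $m,m'\in\Omega$ and $M_1>2d\varepsilon$, and put $\Delta(M):=H_M(m)-H_M(m')$. Both terms are finite by Lemma~\ref{lem:vol}. We show in turn that $\Delta$ decays faster than every power, that it decays faster than every exponential, that it vanishes for large $M$, and that it vanishes for all $M>2d\varepsilon$.

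\medskip\noindent\emph{Step 1: $\Delta(M)=O(M^{-k})$ for every $k$.}
Apply Laplace's method first to $J_M$ and then to $H_M$. By Lemma~\ref{lem:vol}, the tails are exponentially small. We get
\[
H_M(m)\sim1+\sum_{j\ge1}h_j(m)M^{-j},
\]
locally uniformly and with smooth coefficients. By Lemma~\ref{lem:vol} and \eqref{linear}, each $\theta$-derivative of $H_M$ is locally bounded by a power of $M$. By interpolation, the expansion may therefore be differentiated term by term.

We show by induction that each $h_k$ is constant. Suppose that $h_1,\dots,h_{k-1}$ are constant, and put $\bar H=1+\sum_{j<k}h_jM^{-j}$. Let $M$ be an integer. Regarding $H_M$ as a function of $\theta$, we have
\[
\int e^{v\cdot(y-m)}q_M(y|m)\,\dd y=\E_m e^{v\cdot(\bar x_M-m)}\;H_M(\theta+v/M).
\]
Comparing derivatives at $v=0$ gives, for $\alpha\ne0$,
\begin{equation}\label{moments}
\int(y-m)^\alpha q_M(y|m)\,\dd y=\sum_{\beta\le\alpha}\binom\alpha\beta\gamma^M_{\alpha-\beta}M^{-|\beta|}\partial_\theta^\beta H_M=\bar H\gamma_\alpha^M+O(M^{-k-1}).
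\end{equation}
Here we used $\gamma_\alpha^M=O(1/M)$, and $\partial_\theta^\beta H_M=O(M^{-k})$ for $\beta\neq0$.

Take $\chi\in C_c^\infty(\Omega)$ with $\int\chi=0$. Since $\int q_M(y|m)\,\dd m=1$,
\[
\int_\Omega\dd m\int_\Omega\chi(y)q_M(y|m)\,\dd y=0 .
\]
The values of $m$ outside a large compact subset of $\Omega$ contribute an exponentially small amount. For the other values, expand $\chi(y)$ around $m$ to order $2k+1$. By \eqref{moments}, the remainder contributes $O(M^{-k-1})$. Applying \eqref{moments} to the other terms and integrating by parts in $m$, we obtain
\[
0=M^{-k}\int\chi h_k\,\dd m+\bar H\sum_{n=0}^{2k+1}(-1)^n\int\chi u_n^M\,\dd m+O(M^{-k-1}).
\]
The sum vanishes because each $u_n^M$ is constant. Thus $\int\chi h_k=0$ for all such $\chi$, and $h_k$ is constant.

\medskip\noindent\emph{Step 2: $\Delta(M)=O(e^{-rM})$ for every $r$.}
We begin with an elementary fact. Let $f$ be real-analytic on an open convex subset of $\R^d$, with positive definite Hessian, compact sublevel sets and minimum $f(x_0)=0$. Let $A(x,\rho)$ be real-analytic for $\rho\ge0$. Then
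\begin{equation}\label{polar}
\int_{f\le r}A\big(x,r-f(x)\big)\,\dd x=r^{d/2}B(r),
\end{equation}
where $B$ is real-analytic on $[0,\infty)$, jointly with any analytic parameters.

Indeed, for a unit vector $e$ and $p\in\R$, the equation $f(x_0+\sigma e)=p^2$ has a unique solution $\sigma(e,p)$ with the sign of $p$. It is analytic, and $\sigma(-e,-p)=-\sigma(e,p)$. In polar coordinates, the left-hand side of \eqref{polar} at $r=p^2$, $p>0$, equals
\[
p^d\int\dd e\int_0^1A\big(x_0+\sigma(e,pv)e,\;p^2(1-v^2)\big)\Big\{\frac{\sigma(e,pv)}{p}\Big\}^{d-1}\frac{\partial\sigma}{\partial p}(e,pv)\,\dd v .
\]
The double integral is analytic in $p\in\R$, and the substitution $e\mapsto-e$ shows that it is even. This proves \eqref{polar}.

Write $F\doteq a$ if, for all $0<r'<r$,
\[
F(M)=\int_0^re^{-M\rho}a(\rho)\,\dd\rho+O(e^{-r'M})\qquad(M\to+\infty).
\]
Under this relation products correspond to convolutions, and $M^{-b}\doteq\rho^{b-1}/\Gamma(b)$ for $b>0$. All relations below hold locally uniformly in $y$.

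Let $v_y(\rho)$ be the volume of $\{m\mid D(y,m)\le\rho\}$. Then $J_M(y)/M\doteq v_y$. Apply \eqref{polar} in the coordinates $\theta$, with $A=\det V$. It shows that $v_y(\rho)$ is $\rho^{d/2}$ times a function that is analytic in $(y,\rho)$ and positive at $\rho=0$. Convolution with $\rho^{d/2-1}/\Gamma(d/2)$ gives $M^{-d/2-1}J_M(y)\doteq\tilde v_y$, where $\tilde v_y(\rho)$ is $\rho^d$ times such a function. Integrating by parts $d+1$ times, we get
\[
M^{d/2}J_M(y)-a_0(y)\doteq a_y,\qquad a_0(y):=\tilde v_y^{(d)}(0)>0,\quad a_y:=\tilde v_y^{(d+1)} .
\]

To take the reciprocal, form the series of convolution powers $\tilde a_y=\sum_{j\ge1}(-1)^ja_0(y)^{-j-1}a_y^{*j}$. For $\rho$ in a small convex complex neighborhood of $[0,r]$, and $y$ in a small complex neighborhood of a given point, $|a_y^{*j}(\rho)|\le C^j|\rho|^{j-1}/(j-1)!$. So $\tilde a_y(\rho)$ is analytic on $\Omega\times[0,\infty)$. Multiplying out shows that $M^{-d/2}/J_M(y)-1/a_0(y)\doteq\tilde a_y$. Consequently
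\[
\frac{M^{-d/2-1}}{J_M(y)}\doteq A(y,\cdot),\qquad A(y,\rho):=\frac1{a_0(y)}+\int_0^\rho\tilde a_y .
\]

Multiply by $e^{-MD(y,m)}$ and integrate over the compact set $\{y\mid D(y,m)\le r\}$. By Lemma~\ref{lem:vol}, the rest of $\Omega$ contributes $O(e^{-r'M})$ to $H_M(m)$. Hence
\[
M^{-d/2-1}H_M(m)\doteq k_m,\qquad k_m(\rho):=\int_{D(y,m)\le\rho}A\big(y,\rho-D(y,m)\big)\,\dd y .
\]
By \eqref{polar}, $\rho^{-d/2}\{k_m(\rho)-k_{m'}(\rho)\}$ is analytic on $[0,\infty)$. By Step 1 and Watson's lemma, all its Taylor coefficients at $0$ vanish. So $k_m=k_{m'}$ on $[0,\infty)$, which proves the claim.

\medskip\noindent\emph{Step 3: $\Delta(M)=0$ for large $M$.}
We claim that, for complex $M$ with $\mathrm{Re}\,M\ge M_1$,
\begin{equation}\label{halfplane}
J_M(y)=(2\pi/M)^{d/2}g(y)\{1+O(1/|M|)\}\qquad\text{uniformly in }y\in\Omega .
\end{equation}
The ratio $J_M(y)/g(y)$ is affine invariant, so we standardize at $y$. Let $\theta_y$ be the natural parameter of $y$. Write $f(\theta)=D(y,m)$ and $\dd m=\det V\,\dd\theta$.

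On the ball $|\theta-\theta_y|\le1/\Lambda$, the eigenvalues of $\nabla^2f$ lie in $[1/4,4]$, and the derivatives of each order of $f$ and $\det V$ are bounded independently of $y$. Fix $r_0<1/(16\Lambda^2)$, so that $\{f\le2r_0\}$ lies inside this ball. Let $\zeta$ be a smooth function that equals $1$ on $[0,r_0]$ and $0$ on $[2r_0,\infty)$.

The integral $\int e^{-Mf}\zeta(f)\,\dd m$ has the form \eqref{halfplane}. This follows from the stationary phase theorem for complex phases \citep[Theorem 7.7.5]{Hormander1990}, with large parameter $|M|$ and phase $i(M/|M|)f$. The constants in that theorem are uniform for bounded families of smooth amplitudes and phases, provided that the imaginary part of the phase is nonnegative and $|\theta-\theta_y|/|\nabla f|$ is uniformly bounded. These requirements hold here.

For the remaining integral, use the vector field
\[
W:=\frac{V^{-1}\nabla f}{\nabla f^\top V^{-1}\nabla f},\qquad Wf=1,
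\]
and the operator $\mathcal Ta:=\mathrm{div}(aW)$, where the divergence is taken with respect to $\dd m$. Both are affine invariant. Take a point of $\{f\ge r_0\}$ and standardize there. Then $|\nabla f|=|m-y|_m$, which is bounded away from zero by \eqref{Dlocal}. The higher derivatives of $f$ are standardized cumulants, so those of each order are bounded. The same is then true of the derivatives of $V^{-1}$ and $\log\det V$. Since $W$ is homogeneous of degree $-1$ in $\nabla f$, the field $W$ and its derivatives are bounded too. Thus $|\mathcal T^k(1-\zeta(f))|\le C_k$, with $C_k$ independent of $y$ and of the point.

Integrating by parts $k$ times gives
\[
\Big|\int e^{-Mf}\{1-\zeta(f)\}\,\dd m\Big|\le C_k|M|^{-k}J_{M_1}(y)\le C_k'|M|^{-k}g(y).
\]
There are no boundary terms. To see this, insert the compactly supported factor $\zeta(f/R)$, whose derivatives along $W$ are $O(1/R)$, and let $R\to\infty$. This proves \eqref{halfplane}.

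Choose $M_2\geq M_1$ so large that the factor in braces in \eqref{halfplane} has modulus at least $1/2$ for $\mathrm{Re}\,M\ge M_2$. By Lemma~\ref{lem:vol}, $F(M):=M^{-d/2}\Delta(M)$ is then holomorphic and bounded on this half-plane. For any $r>0$, the function $e^{r(M-M_2)}F(M)$ is of exponential type. It is bounded on the real ray by Step 2, and it is bounded by $\sup|F|$ on the boundary line. Apply the Phragm\'en--Lindel\"of principle first in the two quadrants and then in the half-plane. It shows that the function is bounded by $\sup|F|$ throughout. Letting $r\to\infty$ gives $F=0$.

\medskip\noindent\emph{Step 4: continuation to all $M>2d\varepsilon$.}
Let $M_0>2d\varepsilon$. By Lemma~\ref{lem:vol}, the holomorphic functions $M\mapsto J_M(y)/g(y)$ are bounded on a disc around $M_0$ and bounded below at its center, uniformly in $y$. By Cauchy's estimate, they are uniformly bounded away from zero on a smaller disc. The last bound in Lemma~\ref{lem:vol} shows that $H_M(m)$ is holomorphic on that disc. So $\Delta$ is real-analytic on $(2d\varepsilon,\infty)$, and by Step 3 it vanishes there.

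Equation \eqref{laplace} restates this conclusion. The last assertion of the lemma follows from the uniqueness of Laplace transforms. \qed

\subsection{Proof of Lemma \ref{lem:growth}}\label{app:growth}
Standardized moments are bounded, so we can use the Chebyshev and Berry--Esseen inequalities uniformly in the parameter. Fix $N$ so large that the hypotheses of the lemma hold and, for all $x\in\Omega$ and $a\in\R^d$,
\begin{equation}\label{half}
P_x\big(|\bar x_N-x|_x\le1/\Lambda,\ a\cdot(\bar x_N-x)\le0\big)\ge1/4 .
\end{equation}
Let $r=1/\varepsilon$. Put $\rho=\sqrt{2d/M}$ and $\omega=N/(N+M)$, and fix an integer $M$ so large that
\[
\rho+\omega(\sqrt r+\rho)\le1/\Lambda,\qquad 2M\omega^2(\sqrt r+\rho)^2\le1,\qquad 5\rho<\sqrt{w_0}/2 .
\]

We first bound $Z_{N,M}$ from below. Suppose that $|m-x|_m^2\le r$, and let $B_m=\{y\mid|y-m|_m\le\rho\}$. Then $P_m(\bar x_M\in B_m)\ge1/2$. For $y\in B_m$, the MLE is $\hat m=y+\omega(x-y)$, and \eqref{Dlocal} gives $MD(y,\hat m)\le1$. Since
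\[
f_M(y|\hat m)=f_M(y|m)\exp\{MD(y,m)-MD(y,\hat m)\},
\]
it follows that
\begin{equation}\label{bump}
\int_{B_m}f_M(y|\hat m)\,\dd\nu_M(y)\ge\tfrac12\exp(-1)>\tfrac16 .
\end{equation}

Now consider a ray $m_\sigma=x+\sigma e$ with $|e|_x=1$. If $\sigma'\ge2\sigma\ge2$, then $|m_{\sigma'}-m_\sigma|_{m_{\sigma'}}\ge\sqrt{w_0}/2$ by \eqref{ray}. If $B_{m_\sigma}$ and $B_{m_{\sigma'}}$ had a common point, (S) would bound the same quantity by $5\rho$. So these two sets are disjoint.

By \eqref{bump}, the set $\{\sigma\ge1\mid w(\sigma)\le r\}$ therefore contains at most $6Z_{N,M}(x)$ points whose successive ratios are at least $2$. Its measure with respect to $\dd\sigma/\sigma$ is then at most $12\log2\cdot Z_{N,M}(x)\le9Z_{N,M}(x)$. By \eqref{ray}, $D(x,m_\sigma)\ge r\{\log\sigma-9Z_{N,M}(x)\}$. That is,
\begin{equation}\label{Gx}
|m-x|_x\le\exp\{9Z_{N,M}(x)+\varepsilon D(x,m)\}\qquad(x,m\in\Omega).
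\end{equation}

It remains to make the constant independent of $x$. Let $S$ exceed the supremum in \eqref{unif}. By Markov's inequality, $P_x(\log Z_{N,M}(\bar x_N)>8S)\le1/8$. Given $x$ and $m$, use \eqref{half} with $a=\nabla_xD(x,m)$. We find a point $x'$ with
\[
|x'-x|_x\le1/\Lambda,\qquad a\cdot(x'-x)\le0,\qquad Z_{N,M}(x')\le e^{8S}.
\]
By (S) and \eqref{Dlocal}, $|m-x|_x\le2|m-x'|_{x'}+1$ and $D(x',m)\le D(x,m)+2$. Applying \eqref{Gx} at $x'$ proves G($\varepsilon$). \qed

\end{document}
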